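\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vt}{\vartheta}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Limit Law for Greedy Approximation with Taylor Features from Multiple Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shahrampour and Tarokh proposed choosing explicit features from several kernels greedily, and bounded the resulting risk from above. We determine which features their method chooses and what it learns, for Taylor features of Gaussian kernels with bandwidths of order $\sigma\to0$. In dimension $d$, with a ridge parameter $\lambda$ between $\sigma^{2d}$ and $\sigma^d$, learning takes place when the number of features is of order $\lambda\sigma^{-3d}$. On this scale the distribution of the selected multi-indices, the predictor and the test error have deterministic limits, given by an irreversible flow in $2^d$ variables at each point of the input space. Barring ties, one kernel supplies almost all the features. We also find the limit of best subset selection, and a necessary and sufficient condition for the greedy method to attain it. The condition always holds in dimension one, holds for regression with a reflection-invariant input density, and can fail in every dimension $d\ge2$.
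\end{abstract}

\section{Introduction}
An explicit feature map turns a kernel method into a linear one, whose cost depends on the number of features kept. For the Gaussian kernel, the standard deterministic map consists of the Taylor features, which are monomials multiplied by a Gaussian \cite{cotter}. Truncating this map by degree works well for wide kernels and deteriorates quickly as the bandwidth shrinks \cite{cotter,wacker}. Narrow kernels are therefore where the choice of features matters most.

Shahrampour and Tarokh \cite{st} make this choice with Multi Feature Greedy Approximation (MFGA), which repeatedly adds the feature with the largest gradient and refits. They bound its excess risk by an estimation error, an approximation error, and a spectral error that measures the tail of the best model's coefficients. Such a bound does not say which features are selected, how the kernels share the budget, or how far the result is from the best subset of the same size.

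We answer these questions exactly in the limit of small bandwidth $\sigma$. The Taylor feature with multi-index $k$ is then a narrow bump at $\sigma\sqrt k$, copied to all $2^d$ orthants with signs fixed by the parity of $k$. Many features overlap at each point, and using more of them lowers the ridge penalty. Selection thus amounts to distributing a density of features over positions and parities. We prove that the density built by MFGA converges, and we identify the limit and the learning curve (Theorem \ref{main}). The result covers the quadratic and logistic losses.

Best subset selection has a limit of the same kind, given by a lasso problem in $2^d$ variables at each point. MFGA attains it at every budget exactly when the optimal density never has to give up features as the budget grows (Theorem \ref{best}). In that case greedy selection loses no constant factor, either in the objective or in the number of features. Section \ref{RL} discusses earlier work after the results are stated, and Section \ref{EE} evaluates the limit in closed form. All proofs are in the supplementary material.

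\section{Problem Formulation}
\paragraph{Preliminaries:} Let $\Xc=[-1,1]^d$ and $\Omega=(0,1)^d$, and put $\omega(z)=(z_1\cdots z_d)^{1/2}$. Absolute values, square roots, products and inequalities of vectors are taken coordinatewise, and we use multi-index notation. The letter $s$ ranges over sign vectors in $\{-1,1\}^d$ and $e$ over parities in $\{0,1\}^d$. We write $k\equiv e$ for congruence modulo $2$.

\begin{definition}(parity components)
The parity components of $f:\Xc\to\R$ are the functions $f_e(z)=2^{-d}\sum_s s^ef(sz)$ on $\Omega$, so that $f(sz)=\sum_es^ef_e(z)$. We put $\norm{f}_\omega=\sum_e\int_\Omega\omega|f_e|$.
\end{definition}

\subsection{Supervised Learning with Taylor Features}
We observe $N$ independent copies of a pair $(x,y)\in\Xc\times\mathcal Y$, where $\mathcal Y\subseteq[-1,1]$ is compact. Writing $\Eh$ for the sample mean, the risk and the empirical risk are $R(f)=\E L(f(x),y)$ and $\widehat R(f)=\Eh L(f(x),y)$.

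The base kernels are $P$ Gaussian kernels with bandwidths $\sigma_p=c_p\sigma$ and weights $\nu_p>0$ that sum to one. For $j=(p,k)$ with $k\in\{0,1,\dots\}^d$, the Taylor feature and its \emph{center} are
\[
\phi_j(x)=\sqrt{\nu_p}\,\exp\Big(-\frac{\norm{x}_2^2}{2\sigma_p^2}\Big)\frac{(x/\sigma_p)^k}{\sqrt{k!}},\qquad z_j=\sigma_p\sqrt k .
\]
Thus $\sum_k\phi_{p,k}(x)\phi_{p,k}(x')=\nu_p\exp(-\norm{x-x'}_2^2/2\sigma_p^2)$ and $\sum_j\phi_j(x)^2=1$. As in the experiments of \cite{st}, the coefficients are controlled by a ridge penalty:
\[
F(\theta)=\widehat R(f_\theta)+\frac\lambda2\norm{\theta}_2^2,\qquad f_\theta=\sum_j\theta_j\phi_j .
\]

\subsection{The Greedy Algorithm and Its Budget}
MFGA starts from $S_0=\emptyset$ and $\theta^{(0)}=0$. For $\ell=1,\dots,M$ it performs two operations.
\begin{enumerate}
\item It forms $S_\ell$ by adding to $S_{\ell-1}$ a new index $j$ that maximizes $|\partial_jF(\theta^{(\ell-1)})|$.
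\item It takes $\theta^{(\ell)}$ to be the minimizer of $F$ among vectors supported in $S_\ell$.
\end{enumerate}
The maximum exists because the gradient is square summable, and ties may be broken arbitrarily. The output is $\widehat f=f_{\theta^{(M)}}$. We measure the budget $M$ in units of $n$, where
\begin{equation}\label{scale}
n=\frac\lambda A,\qquad A=\Big(\frac\pi2\Big)^{d/2}\max_p\nu_p\sigma_p^{3d},\qquad b_p=\frac{\nu_p\sigma_p^{3d}}{\max_{p'}\nu_{p'}\sigma_{p'}^{3d}} .
\end{equation}
We call kernel $p$ \emph{dominant} if $b_p=1$.

\section{Theoretical Guarantees}
Primes on $L$ denote derivatives in its first argument.

\begin{assumption}\label{A1}
The input has a continuous positive density $q$ on $\Xc$, the law of $y$ given $x$ is weakly continuous in $x$, and $f=0$ does not minimize $R$.
\end{assumption}

\begin{assumption}\label{A2}
Either $L(v,y)=\frac12(v-y)^2$, in which case we put $\beta=1$, or the following hold: $L\ge0$, the functions $L,L',L''$ are jointly continuous, $L'$ is bounded, $0<L''\le\beta$, and $L''$ is Lipschitz in $v$ uniformly in $y$.
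\end{assumption}
The second case includes the logistic loss with $\mathcal Y=\{-1,1\}$.

\begin{assumption}\label{A3}
The distribution, the loss, and $d,P,c_p,\nu_p$ are fixed, while $\sigma\to0$ and
\[
\sigma^{2d}\log^{d+1}(1/\sigma)\ll\lambda\ll\sigma^d,\qquad N\lambda\gg\log(1/\sigma).
\]
\end{assumption}
Here $\ll$ means that the ratio tends to zero. The upper bound on $\lambda$ makes the shrinkage bias vanish when all features are used. The lower bound makes $n$ much larger than the number $\sigma^{-d}$ of cubes of side $\sigma$ in $\Xc$.

The limit is described by a finite-dimensional problem at each $z\in\Omega$. For $u=(u_e)\in\R^{2^d}$, define the local risk
\[
Q_z(u)=\sum_sq(sz)\,\E\Big[L\Big(\sum_es^eu_e,\,y\Big)\,\Big|\,x=sz\Big],
\]
so that $R(f)=\int_\Omega Q_z((f_e(z))_e)\,dz$. For $W\in[0,\infty)^{2^d}$, let
\begin{equation}\label{V}
V_z(W)=\min_u\Big\{Q_z(u)+\sum_e\frac{u_e^2}{2W_e}\Big\},
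\end{equation}
where $W_e=0$ forces $u_e=0$. Denote the minimizer by $u_z(W)$, and call $\rho_z(W)=-\nabla Q_z(u_z(W))$ its \emph{residual}. They satisfy $u_e=W_e\rho_e$. The variable $W_e$ represents the amount of features of parity $e$ centered near $z$.

\begin{definition}(greedy path)\label{Dgr}
A greedy path at $z$ is a continuous nonincreasing map $W:(0,\infty)\to[0,\infty)^{2^d}$ that vanishes for large $t$ and has two properties: $\norm{\rho_z(W(t))}_\infty\le t$ for all $t$, and each $W_e$ is locally constant on $\{t:|\rho_{z,e}(W(t))|<t\}$.
\end{definition}
As the threshold $t$ falls, features are added only to parities whose residual has reached it, and none are removed.

\begin{definition}(optimal path)
The optimal path at $z$ is $W_z^\opt(t)=|u_z^\opt(t)|/t$, where $u_z^\opt(t)$ minimizes $Q_z(u)+t\norm{u}_1$.
\end{definition}

\begin{lemma}\label{path}
Under Assumptions \ref{A1} and \ref{A2}, each $z\in\Omega$ has exactly one greedy path $W_z^\gr$. Both paths are continuous in $(z,t)$. For $\bullet\in\{\gr,\opt\}$ and every $m>0$, the equation
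\[
m^\bullet(\tau):=\int_\Omega\omega(z)^2\norm{W_z^\bullet(\tau\omega(z))}_1\,dz=m
\]
has exactly one solution $\tau=\tau^\bullet(m)$, which is continuous in $m$.
\end{lemma}

We write
\[
W^\bullet_{[m]}(z)=W_z^\bullet\big(\tau^\bullet(m)\omega(z)\big),\qquad \Phi^\bullet(m)=\int_\Omega V_z\big(W^\bullet_{[m]}(z)\big)\,dz,
\]
and we let $f^{[m]}$ be the function with parity components $u_z(W^\gr_{[m]}(z))$. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let $M/n\to m\in(0,\infty)$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] For each parity $e$,
\[
\frac1n\sum_{j=(p,k)\in S_M,\ k\equiv e}\delta_{z_j}\ \longrightarrow\ \mathbf 1_\Omega(z)\,\omega(z)^2\,W^\gr_{[m],e}(z)\,dz\qquad\text{weakly.}
\]
The fraction of selected features that come from dominant kernels tends to one.
\item[(ii)] $F(\theta^{(M)})\to\Phi^\gr(m)$.
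\item[(iii)] $\widehat f\to f^{[m]}$ in measure on $\Xc$, and $R(\widehat f)\to R(f^{[m]})$.
\end{enumerate}
\end{theorem}

With uniform weights, the widest kernel therefore takes almost the whole budget. The limiting predictor vanishes at all reflections of $z$ exactly when $\norm{\nabla Q_z(0)}_\infty\le\tau^\gr(m)\omega(z)$. Through $\omega$, this region depends on the position of the coordinate axes, although the kernels are translation invariant.

We next compare MFGA with an exhaustive search over subsets of the same size.

\begin{theorem}\label{best}
Under the hypotheses of Theorem \ref{main}, $\inf_{\norm{\theta}_0\le M}F(\theta)\to\Phi^\opt(m)$ in probability. We have $\Phi^\gr(m)=\Phi^\opt(m)$ for all $m>0$ if and only if $W_z^\opt$ is nonincreasing for every $z$, and in that case the two paths coincide. Moreover:
\begin{enumerate}
\item[(a)] The condition holds whenever $d=1$.
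\item[(b)] It holds for the quadratic loss if $q(sx)=q(x)$ for all $s$ and $x$.
\item[(c)] For every $d\ge2$, there is a distribution for which, with the quadratic loss, $\Phi^\gr(m)>\Phi^\opt(m)$ on an interval of budgets $m$.
\end{enumerate}
\end{theorem}

For regression, the limiting learning curve decays as the inverse square of the budget.

\begin{corollary}\label{rate}
For the quadratic loss, let $\eta(x)=\E[y\mid x]$ and $H_z=\nabla^2Q_z$. As $m\to\infty$, the excess risk $R(f^{[m]})-R(\eta)$ has exact order $m^{-2}$. If every $\eta_e$ is nonzero almost everywhere and $\varsigma(z)=(\sign\eta_e(z))_e$, then
\[
m^2\big(R(f^{[m]})-R(\eta)\big)\longrightarrow\frac{\norm{\eta}_\omega^2}{2}\int_\Omega\omega^2\,\varsigma^\top H_z^{-1}\varsigma\,dz .
\]
\end{corollary}

\begin{remark}
The main difficulty is that MFGA could build clumps at scale $\sigma$. A limiting density would not see them, and the algorithm could never undo them. We measure them by a defect $D\ge0$, the excess of the local objective over $V_z$. Convexity alone controls the residual only up to $\sqrt D$, which would allow a defect to grow from zero. The proof obtains a bound linear in $D$ by comparing the fits at two different times.
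\end{remark}

\begin{remark}
Since $n\ll\sigma^{-2d}$, the $M$ features of lowest degree have centers tending to the origin. By Lemma \ref{feat}(a), the ridge fit on them tends to zero at every other point. Selection thus saves a factor of order $\sigma^d/\lambda$ over truncation by degree. The same lemma shows that it suffices to search the $O(\sigma^{-2d})$ candidates centered in $[0,2]^d$.
\end{remark}

\begin{remark}
The results are limits at fixed $d$, with no rate of convergence. The nearest-neighbor bandwidth rule of \cite{st} also sends $\sigma$ to zero as $N$ grows, but Assumption \ref{A3} requires the number of neighbors to grow as well.
\end{remark}

\section{Related Literature}\label{RL}

{\bf Taylor features:} Cotter et al. \cite{cotter} bound the error of truncation by degree and observe that it worsens at small bandwidth. Wacker and Filippone \cite{wacker} show that the truncated kernel vanishes far from the origin and propose a localized approximation. The algorithm studied here is due to Shahrampour and Tarokh \cite{st}. Their risk bound is non-asymptotic and allows general kernels. We specialize to Gaussian kernels and obtain the exact limit.

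{\bf Greedy approximation:} Shalev-Shwartz et al. \cite{ssz} show that fully corrective greedy selection comes within $\epsilon$ of a sparse competitor using $O(\kappa\log(1/\epsilon))$ times as many features, where $\kappa$ is a condition number. Axiotis and Sviridenko \cite{as} obtain the factor $O(\kappa)$ with another algorithm. At equal budgets, weak submodularity guarantees a fraction $1-e^{-1/\kappa}$ of the optimal gain \cite{dk,ekdn}. Xie and Deng \cite{xd} give a guarantee for forward selection in sparse ridge regression that deteriorates as $\lambda\to0$. These are worst-case inequalities. They do not yield the ratio one in Theorem \ref{best}, and we know of no earlier limit law for greedily selected Taylor features.

{\bf Convex relaxation and lasso paths:} The function \eqref{V} has the form of the Boolean relaxation of sparse ridge problems \cite{pwe,xd}. That optimizing its weights produces an $\ell_1$ penalty is well known in kernel learning \cite{mp}. The closest analogue of Theorem \ref{best} is that infinitesimal forward stagewise regression follows the lasso when the lasso coefficients are monotone \cite{ehjt,httw}. MFGA refits its coefficients freely, so the irreversible quantity here is the density of features, and the condition concerns $|u^\opt_z(t)|/t$.

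{\bf Rate-independent systems:} Definition \ref{Dgr} describes a rate-independent process. Its characterization by a stability condition and an energy inequality, and our existence and uniqueness arguments, follow Mielke and Theil \cite{mt}. Limits of such processes are studied in \cite{mrs}. We pass to the limit by a direct estimate of the defect.

\section{Explicit Evaluations}\label{EE}
This section evaluates the limit analytically. We report no simulations.

{\bf Reflection-invariant inputs:} In case (b) of Theorem \ref{best}, $H_z=2^dq(z)I$. MFGA then soft-thresholds each parity component of the regression function pointwise:
\[
f^{[m]}_e=\sign(\eta_e)\Big(|\eta_e|-\frac{\tau\omega}{2^dq}\Big)_+,\qquad m=\frac{\norm{f^{[m]}}_\omega}{\tau}.
\]
The parity and center of a uniformly chosen selected feature have limiting joint density $\omega|f^{[m]}_e|/\norm{f^{[m]}}_\omega$.

{\bf One dimension:} For $d=1$ and any admissible loss, the proof of Theorem \ref{best}(a) shows that $f^{[m]}$ is the Bayes predictor clipped at a level that depends only on $|x|$ and $m$.

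{\bf A linear target:} Let $d=P=c_1=1$, let $x$ be uniform, and let $\eta(x)=x$, with the quadratic loss. Then $n=\sqrt{2/\pi}\,\lambda\sigma^{-3}$, and the learning curve is parametrized by $\tau\in(0,1)$:
\[
m=\frac2{5\tau}-\frac12+\frac{\tau^4}{10},\qquad f^{[m]}(x)=\sign(x)\big(|x|-\tau\sqrt{|x|}\big)_+,\qquad R(f^{[m]})-R(\eta)=\frac{\tau^2}4-\frac{\tau^6}{12}.
\]
The excess risk is asymptotic to $1/(25m^2)$. Almost all selected degrees $k$ are odd, and $v=\sigma^2k$ has limiting density $(v^{1/4}-\tau)_+/(2\tau m)$ on $(0,1)$. To learn a linear function, the algorithm thus spends a vanishing fraction of its budget on degrees below $\tau^4/\sigma^2$.

\newpage
\section*{Supplementary Material}

\paragraph{Proof of Lemma \ref{path}:}
We omit the subscript $z$. The Hessian $H=\nabla^2Q(u)$ is positive definite and Lipschitz in $u$. The implicit function theorem, applied to $u=-\diag(W)\nabla Q(u)$, gives
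\begin{equation}\label{hess}
\partial_eV=-\tfrac12\rho_e^2,\qquad \nabla^2V=\diag(\rho)\big(H^{-1}+\diag W\big)^{-1}\diag(\rho).
\end{equation}
So $V$ is convex with a locally Lipschitz Hessian, and
\begin{equation}\label{conv}
V(W')-V(W)\le\tfrac12\sum_e\rho_e(W')^2(W_e-W'_e).
\end{equation}

\emph{A criterion.} Let $t_0\ge0$ and let $T$ be dense in $(t_0,\infty)$. Suppose that $W$ is nonincreasing on $T$, vanishes for large $t$, and satisfies, for $t<t'$ in $T$,
\begin{equation}\label{crit}
\norm{\rho(W(t))}_\infty\le t,\qquad V(W(t'))-V(W(t))\ge\tfrac12t^2\norm{W(t)-W(t')}_1 .
\end{equation}
We claim that $W$ extends to a map satisfying Definition \ref{Dgr} on $(t_0,\infty)$. At $t_1>t_0$, let $W^\circ$ be the limit from above and $W^\circ+\Delta$ the limit from below. By \eqref{crit} and \eqref{conv},
\begin{equation}\label{jump}
\tfrac12t_1^2\norm{\Delta}_1\le V(W^\circ)-V(W^\circ+\Delta)\le\tfrac12\sum_e\rho_e(W^\circ)^2\Delta_e\le\tfrac12t_1^2\norm{\Delta}_1 .
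\end{equation}
Hence $V$ is affine on this segment, and $|\rho_e(W^\circ)|=t_1$ whenever $\Delta_e>0$. The Hessian in \eqref{hess} then forces $\Delta=0$, so $W$ extends continuously. Note that \eqref{jump} uses the first inequality of \eqref{crit} only above $t_1$. Summing the second inequality over fine partitions gives $\sum_e\int(t^2-\rho_e^2)\,|dW_e|\le0$. The integrands are nonnegative, which proves the claim.

Conversely, $dV=-\frac12t^2\,d\norm{W}_1$ along a greedy path. So every greedy path satisfies \eqref{crit} and
\begin{equation}\label{balance}
V(W(t))+\tfrac12t^2\norm{W(t)}_1+\int_t^\infty t'\norm{W(t')}_1\,dt'=Q(0).
\end{equation}

\emph{Existence.} On a dyadic grid, put $W(t)=0$ for $t\ge\norm{\rho(0)}_\infty$. Going down the grid, let $W(t)$ minimize $V(W)+\frac12t^2\norm{W}_1$ among vectors at least as large as the previous one. Optimality gives \eqref{crit} on the grid, and so $\norm{W(t)}_1\le2Q(0)/t^2$. Refine the grid, take a diagonal limit, and apply the criterion.

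\emph{Uniqueness.} Let two greedy paths $W,\widetilde W$ agree on $[t_1,\infty)$, with $t_1>0$. Just below $t_1$, only coordinates with $|\rho_e(W(t_1))|=t_1$ can move. By \eqref{hess}, $V$ is locally uniformly convex in these coordinates, so
\[
\Gamma:=\langle\nabla V(W)-\nabla V(\widetilde W),W-\widetilde W\rangle\ge c\norm{W-\widetilde W}_2^2 .
\]
Take differentials in the direction of decreasing $t$. Since the Hessian is Lipschitz,
\[
d\Gamma=2\langle\nabla V(W)-\nabla V(\widetilde W),dW-d\widetilde W\rangle+O(\Gamma)\,d\norm{W+\widetilde W}_1 .
\]
On the support of $dW_e\ge0$ we have $\partial_eV(W)=-t^2/2\le\partial_eV(\widetilde W)$, and symmetrically for $\widetilde W$. So the first term is nonpositive. Hence $\sup_{[t,t_1]}\Gamma\le o(1)\sup_{[t,t_1]}\Gamma$ as $t\uparrow t_1$, and the paths agree slightly below $t_1$. They therefore agree everywhere.

\emph{Continuity and budgets.} Both paths satisfy
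\begin{equation}\label{level}
\norm{\rho(W(t))}_\infty=\min\{t,\norm{\rho(0)}_\infty\},\qquad W(t)=0\iff t\ge\norm{\rho(0)}_\infty,\qquad \norm{W(t)}_1\le\frac{2Q(0)}{t^2}.
\end{equation}
For $W^\opt$ this follows from the optimality conditions, which also give $u(W^\opt(t))=u^\opt(t)$. For $W^\gr$, observe that if $\norm{\rho(W(t))}_\infty<t$, then $W$ is constant, and so zero, on $[t,\infty)$. The rest follows from \eqref{conv} and \eqref{crit}.

The optimal path is continuous in $(z,t)$ by strict convexity. If $z_i\to z$, any limit of $W^\gr_{z_i}$ at rational $t$ satisfies \eqref{crit} at $z$, and so equals $W^\gr_z$. By monotonicity the convergence is locally uniform in $t$.

By \eqref{level} and dominated convergence, $m^\bullet$ is continuous and tends to zero at infinity. It is strictly decreasing where positive. For $W^\gr$ this follows from \eqref{level}, and for $W^\opt$ from the fact that $\norm{u^\opt(t)}_1$ is nonincreasing. Finally, suppose $\rho(0)\ne0$. Then $\norm{W(t)}_1\to\infty$ as $t\to0$, since otherwise $u=W\rho\to0$ along a sequence, which would give $\rho\to\rho(0)$. Such $z$ form a set of positive measure by Assumption \ref{A1}. Fatou's lemma gives $m^\bullet(\tau)\to\infty$ as $\tau\to0$. \qed

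\bigskip
The proof of Theorem \ref{main} needs four more lemmas. We rescale by setting $\vt=\sqrt{\lambda n}\,\theta$ and $\psi_j=\phi_j/\sqrt A$, and index predictors by $\vt$. Then
\[
f_\vt=\frac1n\sum_j\vt_j\psi_j,\qquad F=\widehat R(f_\vt)+\frac{\norm{\vt}_2^2}{2n},\qquad \frac{\partial F}{\partial\vt_j}=\frac{\vt_j-g_j}n,
\]
where $g_j=\Eh[r\psi_j]$ is the \emph{score} of $j$ and $r=-L'(f_\vt(x),y)$. At every iterate, $\vt_j=g_j$ on the active set. Also $F\le F(0)$, so $\norm{\vt}_2^2=O(n)$ and $\Eh|r|=O(1)$. We put $a_j=\sqrt{b_p}/\omega(z_j)$, and call a quantity \emph{negligible} if it is smaller than every power of $\sigma$.

\begin{lemma}\label{feat}
(a) We have $|\phi_j(x)|\le\exp(-\norm{\,|x|-z_j}_2^2/2\sigma_p^2)$. So, uniformly on $\Xc$, the sum of $|\psi_j(x)|$ over $\norm{\,|x|-z_j}_2\ge\sqrt\sigma$ is negligible.

(b) Uniformly for $z_j$ in a compact subset of $\Omega$, $\int_\Omega\psi_j=a_j+o(1)$.

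(c) If all parity components of $h$ lie in $C_c(\Omega)$, there is $\vt^h$ such that $f_{\vt^h}\to h$ uniformly, $\norm{\vt^h}_\infty=O(\lambda/\sigma^d)$, and $\norm{\vt^h}_1/n\to\norm{h}_\omega$.
\end{lemma}
\begin{proof}
(a) In one variable, $v^ke^{-v^2/2}/\sqrt{k!}$ is at most $1$. On $v>0$ its logarithm is $1$-strongly concave, with maximum at $\sqrt k$. Multiply over coordinates. For the sum, note that $O((\varrho/\sigma)^{2d})$ centers have norm at most $\varrho$ when $\varrho\ge1$.

(b) By the duplication formula,
\[
\Big(\int_0^\infty\frac{v^ke^{-v^2/2}}{\sqrt{k!}}\,dv\Big)^2=\frac{\sqrt\pi}2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2+1)}\sim\sqrt{\frac\pi{2k}} .
\]
With (a), this gives $(\int_\Omega\phi_j)^2\sim\nu_p(\pi/2)^{d/2}\sigma_p^{3d}/\omega(z_j)^2=Aa_j^2$.

(c) Use one dominant kernel $p$, and set $\theta_j=\nu_p^{-1}(2\pi\sigma_p^2)^{-d/2}\int h\phi_j$. The resulting function is the Gaussian mollification of $h$, which converges to $h$ uniformly. For $k\equiv e$, rescaling gives $\vt^h_j=n\sigma_p^{2d}\int_\Omega h_e\psi_j$. By (a) and (b), this integral is $h_e(z_j)/\omega(z_j)+o(1)$ near the support of $h_e$, and the remaining terms have negligible sum. The centers with $k\equiv e$ have asymptotic density $\omega^2/\sigma_p^{2d}$, so $\norm{\vt^h}_1/n$ is asymptotically a Riemann sum for $\norm{h}_\omega$.
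\end{proof}

Let $\Psi(w)=w^2$ for the quadratic loss, and $\Psi(w)=\min\{w^2,|w|\}$ otherwise. For $v_0$ in a bounded set and all $v,w,y$, Assumption \ref{A2} gives
\begin{equation}\label{loss}
\begin{aligned}
\Psi(v-v_0)&\le C\{L(v,y)-L(v_0,y)-L'(v_0,y)(v-v_0)\},\\
|L'(v,y)-L'(v_0,y)-L''(v_0,y)(v-v_0)|&\le C\,\Psi(v-v_0),\\
|L'(v,y)-L'(v_0,y)|\,|w|&\le C\{\Psi(v-v_0)+\Psi(w)\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{samp}
Fix $s$, a constant $C_0$, and bounded functions $h(x,y)$ and $\chi(x)\ge0$. The following hold in probability, uniformly over $f=f_\vt$ with $\norm{\vt}_2^2\le C_0n$.

(a) $(\Eh-\E)[h\,f(sx)]\to0$.

(b) If $Z=L(f(x),y)$ or $Z=\chi\,\Psi(f(sx)-h)$, then $|\Eh Z-\E Z|\le o(1)(1+\E Z)$.
\end{lemma}
\begin{proof}
We have $\norm{\theta}_2^2\le C_0/\lambda$ and $\sum_j\phi_j^2=1$. By Cauchy--Schwarz and a variance computation, the supremum in (a) has mean $O((\lambda N)^{-1/2})$. For a Lipschitz loss, $\Psi$ is also Lipschitz, and symmetrization and contraction \cite{bm} give the same bound in (b).

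For the quadratic loss, discard the features centered outside $[0,2]^d$, whose contribution is negligible. Then $Z=\langle(\theta,1),\xi\rangle^2$ for a bounded random vector $\xi$ of dimension $K=O(\sigma^{-2d})$. The matrix Bernstein inequality \cite{tropp} states that i.i.d. centered symmetric $K\times K$ matrices with $\norm{X_i}\le b$ and $\norm{\E X_i^2}\le v$ satisfy
\[
\Pr\Big(\Big\|\frac1N\sum_iX_i\Big\|\ge\epsilon\Big)\le2K\exp\Big(-\frac{N\epsilon^2}{2v+2b\epsilon/3}\Big).
\]
Let $\Sigma=\E\xi\xi^\top$, and apply it to $(\Sigma+\lambda I)^{-1/2}(\xi\xi^\top-\Sigma)(\Sigma+\lambda I)^{-1/2}$, with $b,v=O(1/\lambda)$. Since $N\lambda\gg\log K$, we obtain $|\Eh Z-\E Z|\le o(1)(\E Z+\lambda\norm{(\theta,1)}_2^2)$.
\end{proof}

For $\tau>0$, stop the algorithm at the first time when all inactive scores satisfy $|g_j|\le\tau$. Denote the active set and coefficients at that time by $S(\tau)$ and $\vt(\tau)$, with $S(\infty)=\emptyset$. When two thresholds $\tau\le\tau'$ appear together, primes on $S,\vt,f$ and derived quantities refer to $\tau'$.

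\begin{lemma}\label{desc}
There is a deterministic $\gamma=o(n)$ such that, for $0<\tau<\tau'\le\infty$,
\begin{equation}\label{descent}
F(\vt')-F(\vt)\ge\frac{\tau^2}{2n}\big(|S\setminus S'|-\gamma\big).
\end{equation}
In particular, $|S(\tau)|\le\gamma+2nF(0)/\tau^2$.
\end{lemma}
\begin{proof}
We use the log-determinant argument familiar from \cite{skks}. On $S_\ell$, the Hessian of $F$ in $\vt$ is at most $G_\ell/n$, where $G_\ell=I+(\beta/\lambda)(\Eh\phi_i\phi_j)_{i,j\in S_\ell}$. Put $d_\ell=\det G_\ell/\det G_{\ell-1}\ge1$. Minimizing the quadratic upper bound shows that a step with score $g$ lowers $F$ by at least $g^2/(2nd_\ell)$. Every step before $S(\tau)$ is reached has $|g|>\tau$, and $1/d_\ell\ge1-\log d_\ell$. It therefore suffices to bound $\sum_\ell\log d_\ell$, which also shows that the stopping time is finite.

This sum is at most $\log\det(I+\beta\mathbf K/(\lambda N))$, where $\mathbf K$ is the $N\times N$ matrix of the combined kernel. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so we treat each kernel separately. Cut $\Xc$ into $O(\sigma^{-d})$ cubes of side at most $\sigma_p$. By Fischer's inequality, the determinant is at most the product of those of the corresponding diagonal blocks. In each cube, expand the kernel in Taylor features about the cube's center. The square of the $k$-th feature is then at most $1/k!$. By subadditivity, the block contributes at most
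\[
\sum_k\log\Big(1+\frac\beta{\lambda k!}\Big)=O(\log^{d+1}(1/\lambda)).
\]
Thus we may take $\gamma=O(\sigma^{-d}\log^{d+1}(1/\sigma))$, which is $o(n)$ by Assumption \ref{A3}.
\end{proof}

The next lemma shows that localizing a predictor in space has the same effect as localizing its coefficients.

\begin{lemma}\label{local}
Fix $\tau>0$ and $\chi\in C_c^\infty(\Omega)$, and let $r,g$ belong to $\vt=\vt(\tau)$. If $\norm{\zeta}_1+\norm{\zeta}_2^2=O(n)$, then
\[
\Eh\big[\chi(|x|)\,r\,f_\zeta(x)\big]-\frac1n\sum_j\chi(z_j)\zeta_jg_j\to0 .
\]
\end{lemma}
\begin{proof}
The difference is $\Eh[r\Xi]$, where $\Xi(x)=n^{-1}\sum_j\zeta_j(\chi(|x|)-\chi(z_j))\psi_j(x)$. By Lemma \ref{feat}(a), we may keep only centers in a fixed compact neighborhood of the support of $\chi$ in $\Omega$. For such $j$, put $v_i=x_i^2/z_{j,i}^2$. Taylor's theorem in $v$ gives
\[
\chi(|x|)-\chi(z_j)=\sum_{i=1}^d(1-v_i)\pi_{j,i}(v)+O(\norm{v-\mathbf 1}_2^{2d}),
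\]
where the polynomials $\pi_{j,i}$ have uniformly bounded degrees and coefficients.

We replace each factor $1-v_i$ by a polynomial with small coefficients, using the classical device for spectral synthesis at a point in the Wiener algebra. Fix an integer $J$, and let
\[
A_J(w)=\frac{1+w+\dots+w^{J-1}}J,\qquad \kappa_J(w)=(1-w)\big\{1-(1-A_J(w))^{2d}\big\}.
\]
On bounded sets, $\kappa_J(w)=1-w+O_J(|1-w|^{2d})$. Since $(1-w)A_J(w)=(1-w^J)/J$, the absolute values of the coefficients of $\kappa_J$ sum to at most $2\cdot4^d/J$. The remainders tend to zero uniformly, because Lemma \ref{feat}(a) gives $\norm{v-\mathbf 1}_2^{2d}|\psi_j(x)|=O(\sigma^{2d-3d/2})$.

For each fixed multi-index $\alpha$, the Taylor features satisfy the exact identity
\[
v^\alpha\psi_{p,k}=\frac{\sqrt{(k+2\alpha)!/k!}}{k^\alpha}\,\psi_{p,k+2\alpha},
\]
and the prefactor tends to $1$ uniformly over the retained centers. Hence $\Xi=f_{\zeta^*}+o(1)$ uniformly, where $|\zeta^*|$ is dominated by a combination of shifts of $|\zeta|$ of total weight at most $C/J$. So $\norm{\zeta^*}_1=O(n/J)$ and $\norm{\zeta^*}_2=O(\sqrt n/J)$. Inactive scores are at most $\tau$ in absolute value and active scores equal $\vt_j$. Therefore
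\[
|\Eh[rf_{\zeta^*}]|\le n^{-1}\big(\tau\norm{\zeta^*}_1+\norm{\vt}_2\norm{\zeta^*}_2\big)=O(1/J).
\]
Let $\sigma\to0$ and then $J\to\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{main}:}
Fix a countable family of nonnegative test functions in $C_c^\infty(\Omega)$ that approximates every nonnegative function in $C_c(\Omega)$ uniformly, with supports in a common compact set. We use Lemma \ref{samp} and the law of large numbers countably many times. Every sequence $\sigma\to0$ has a subsequence along which all these limits hold almost surely. Fix such a realization. The rest of the argument is deterministic. We may extract further subsequences freely, because the limits will be identified uniquely.

\medskip\noindent\emph{Step 1: local limits and the defect.}
Consider any sequence of vectors $\vt$ with $F(\vt)\le F(0)$, supported in sets $S$ of size $O(n)$. Write $f=f_\vt$ and $S_e=\{(p,k)\in S:k\equiv e\}$. For numbers $c_j$ and a function $Z(x,y)$, consider the measures on $\Omega$ given by
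\[
\chi\mapsto\frac1n\sum_{j\in S}c_j\chi(z_j)\qquad\text{and}\qquad\chi\mapsto\Eh[\chi(|x|)Z].
\]
We denote by $[c_j]_S$ and $[Z]$ the densities of the absolutely continuous parts of their vague limits. These brackets are linear, preserve order, and commute with multiplication by continuous functions of $z$. Define
\[
\mu=[1]_S,\qquad W_e=[a_j^2]_{S_e},\qquad U_e=[a_j\vt_j]_{S_e},\qquad E=[L(f(x),y)]+\tfrac12[\vt_j^2]_S .
\]
Since $b_p\le1$, we have $\omega^2\norm{W}_1\le\mu$.

Let $\sg^e(x)=\prod_i\sign(x_i)^{e_i}$, and let
\[
f^{(e)}(x)=2^{-d}\sum_ss^ef(sx)=\frac1n\sum_{j\in S_e}\vt_j\psi_j(x).
\]
Suppose $h(x,y)$ is bounded and $\bar h_e(z)=\sum_ss^eq(sz)\E[h\mid x=sz]$ is continuous. Then $\E[\chi(|x|)hf^{(e)}]=n^{-1}\sum_{S_e}\vt_j\int_\Omega\chi\bar h_e\psi_j$. Lemmas \ref{feat}(a,b) and \ref{samp}(a) give
\begin{equation}\label{lin}
[h\sg^e]=\bar h_e,\qquad[hf^{(e)}]=\bar h_eU_e .
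\end{equation}
For a constant vector $u$, put $\hat u=\sum_eu_e\sg^e$. By \eqref{lin} and \eqref{loss},
\begin{equation}\label{B}
B(u):=[L(f,y)]-Q_z(u)-\langle\nabla Q_z(u),U-u\rangle\ \ge\ c\,[\Psi(f-\hat u)]\ \ge\ c'\,[\Psi((f-\hat u)(sx))]
\end{equation}
for every $s$. The last inequality uses Lemma \ref{samp}(b) and $q(sx)\le Cq(x)$. The constants are uniform for bounded $u$. Before passing to the limit, the same estimates give $\Eh[\chi(|x|)\Psi(f(sx))]=O(1)$. Together with \eqref{loss} and $\norm{\vt}_2^2=O(n)$, this shows that all the measures we use are locally bounded, so their limits exist along a subsequence.

Relations involving constants such as $u$ are first proved for rational values. Outside one null set of $z$, they then hold for all rational values. After expansion in the densities above, they extend to all real values by continuity. We may therefore choose the constants depending on $z$.

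Take $u=u_z(W)$ and $\rho=\rho_z(W)$. Using $u_e=W_e\rho_e$ and $V_z(W)=Q_z(u)+\frac12\sum_eW_e\rho_e^2$, we obtain
\begin{equation}\label{D}
D:=E-V_z(W)=B(u)+\tfrac12\sum_e[(\vt_j-a_j\rho_e)^2]_{S_e}\ge0 .
\end{equation}
We now apply this construction to $\vt(\tau)$ for all rational $\tau>0$. At $\tau=\infty$ we have $W=0$, $E=Q_z(0)$ and $D=0$.

\medskip\noindent\emph{Step 2: a local energy inequality.}
We claim that for $\tau<\tau'\le\infty$, almost everywhere,
\begin{equation}\label{energy}
E'-E\ge\tfrac12\tau^2(\mu-\mu')\ge\tfrac12(\tau\omega)^2\norm{W-W'}_1 .
\end{equation}
The second inequality holds because $b_p\le1$. For the first, convexity gives $L(f',y)\ge L(f,y)-r(f'-f)$, and Lemma \ref{local} gives $[r(f'-f)]=[\vt_j(\vt'_j-\vt_j)]_S$. Hence
\begin{equation}\label{en1}
E'-E\ge\tfrac12[(\vt_j-\vt_j')^2]_S\ge\tfrac12[\vt_j^2]_{S\setminus S'} .
\end{equation}
Let $\tau'<\infty$. Strong convexity at $\vt'$ gives $F(\vt')-F(\vt)\le n^{-1}\sum_{S\setminus S'}(\tau'|\vt_j|-\frac12\vt_j^2)$. Combining this with \eqref{descent},
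\[
\sum_{S\setminus S'}(|\vt_j|-\tau')^2\le(\tau'^2-\tau^2)|S\setminus S'|+\tau^2\gamma .
\]
Insert $\vt_j^2\ge\tau'^2-2\tau'\big||\vt_j|-\tau'\big|$ in \eqref{en1}. By Cauchy--Schwarz, the first inequality in \eqref{energy} holds up to a nonnegative error whose integral over $\Omega$ is at most
\[
\tau'(\tau'^2-\tau^2)^{1/2}\lim|S\setminus S'|/n .
\]
Apply this to each interval of a rational partition of $[\tau,\tau']$ and add. The total error tends to zero in $L^1$ with the mesh, which proves \eqref{energy} for finite $\tau'$. The case $\tau'=\infty$ follows, since $E(\tau')\le Q_z(0)$ by \eqref{en1}, and $\int\mu(\tau')\to0$ as $\tau'\to\infty$ by Lemma \ref{desc}.

\medskip\noindent\emph{Step 3: a bound on the residual that is linear in the defect.}
Let $\bar\rho_e=[r\sg^e]$ and $\delta=\bar\rho-\rho$. Apply Lemma \ref{feat}(c) to $h=\chi(|x|)\sg^e$. Then
\[
|\Eh[rh]|\le\frac\tau n\norm{\vt^h}_1+\frac1n\norm{\vt^h}_\infty\norm{\vt}_1+o(1)\longrightarrow\tau\int\omega\chi .
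\]
So $\norm{\bar\rho}_\infty\le\tau\omega$, and it remains to bound $\delta$. With $H=\nabla^2Q_z(u)$, the second line of \eqref{loss}, together with \eqref{lin}--\eqref{D}, gives
\begin{equation}\label{taylor}
\norm{\delta+H(U-u)}_\infty\le CD .
\end{equation}

We now show that $U_e-u_e=[a_j(\vt_j-a_j\rho_e)]_{S_e}$ is close to $W_e\delta_e$. Let $\tau'\ge\tau$, $u'=u_z(W')$ and $\rho'=\rho_z(W')$. The function $f'^{(e)}-u'_e\sg^e$ is a signed average of reflections of $f'-\hat u'$. So the third line of \eqref{loss}, with \eqref{B} and \eqref{D}, gives
\[
\Big|\big[(r+L'(\hat u,y))(f'^{(e)}-u'_e\sg^e)\big]\Big|\le C(D+D').
\]
By Lemma \ref{local} and \eqref{lin}, the bracket equals $[\vt'_j(\vt_j-a_j\rho_e)]_{S'_e}-\rho'_eW'_e\delta_e$. By \eqref{D}, replacing $\vt_j'$ with $a_j\rho_e'$ changes it by at most $D+D'$. Therefore
\[
|\rho'_e|\,\Big|[a_j(\vt_j-a_j\rho_e)]_{S'_e}-W'_e\delta_e\Big|\le C(D+D').
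\]
The remaining features satisfy $|[a_j(\vt_j-a_j\rho_e)]_{S_e\setminus S'_e}|\le\frac12(W_e-W_e')+D$. Since $|\delta_e|\le\tau\omega+|\rho_e|$ is bounded, we conclude that
\[
|U_e-u_e-W_e\delta_e|\le C\Big\{D+W_e-W'_e+\frac{D+D'}{|\rho'_e|}\Big\}.
\]
The fraction is omitted when $\tau'=\infty$, because then $S'=\emptyset$.

Substitute this in \eqref{taylor} and invert $I+H\diag W=H(H^{-1}+\diag W)$. We may use a different threshold $\tau_e\ge\tau$ for each parity, so
\begin{equation}\label{key}
\norm{\rho}_\infty\le\tau\omega+C\sum_e\Big\{D(\tau)+W_e(\tau)-W_e(\tau_e)+\frac{D(\tau)+D(\tau_e)}{|\rho_{z,e}(W(\tau_e))|}\Big\}.
\end{equation}
At a fixed $z$, the constant is uniform for $\tau$ in compact subsets of $(0,\infty)$, because $W$ is monotone and hence $W,W',u,u'$ are bounded there.

\medskip\noindent\emph{Step 4: the defect vanishes.}
Fix $z$ outside the null set, and index everything by $t=\tau\omega(z)$. These values form a dense set $T\subset(0,\infty)$. By \eqref{energy} and \eqref{conv}, for $t<t'\le\infty$,
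\begin{equation}\label{step}
\begin{aligned}
D(t)-D(t')&\le V(W(t'))-V(W(t))-\tfrac12t^2\norm{W(t)-W(t')}_1\\
&\le\tfrac12\sum_e\big(\rho_e(W(t'))^2-t^2\big)\big(W_e(t)-W_e(t')\big).
\end{aligned}
\end{equation}
Taking $t'=\infty$ shows that $D\le Q(0)$ everywhere, and that $W(t)=0$ and $D(t)=0$ for $t>\norm{\rho(0)}_\infty$. Let $t_1\ge0$ be the smallest number such that $D(t)=0$ and $\norm{\rho(W(t))}_\infty\le t$ for all $t\in T$ above $t_1$. Then \eqref{crit} holds above $t_1$, so $W$ satisfies Definition \ref{Dgr} there.

Suppose that $t_1>0$. By \eqref{step} and $D\ge0$, the argument \eqref{jump} shows that $W$ is continuous at $t_1$. Call its value there $W^\circ$, and let $\mathcal Z=\{e:\rho_e(W^\circ)=0\}$. For $t\le t_1$ close to $t_1$, we choose the thresholds $t_e=\tau_e\omega$ in \eqref{key} as follows.
\begin{itemize}
\item If $e\notin\mathcal Z$, take $t_e=t$. The denominator stays away from zero.
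\item If $e\in\mathcal Z$ and $W^\circ_e=0$, take $t_e=\infty$.
\item If $e\in\mathcal Z$ and $W_e^\circ>0$, there is a smallest $t_2>t_1$ with $|\rho_e(W(t_2))|=t_2$, and $W_e=W_e^\circ$ on $(t_1,t_2]$. Fix $t_e\in T$ slightly below $t_2$. Then $W_e(t_e)=W_e^\circ$, $D(t_e)=0$ and $\rho_e(W(t_e))\ne0$.
\end{itemize}
With these choices, \eqref{key} becomes
\begin{equation}\label{key2}
\norm{\rho(W(t))}_\infty\le t+CY(t),\qquad Y(t):=D(t)+\sum_{e\in\mathcal Z}(W_e(t)-W_e^\circ).
\end{equation}
Let $Y^*(t)$ be the supremum of $Y$ over $T\cap[t,t_1]$, which is finite. Sum \eqref{step} over a fine partition running from just above $t_1$ down to $t$. For $e\in\mathcal Z$, the factor $\rho_e^2-t^2$ is at most $-t_1^2/2$, by continuity at $t_1$. For other $e$, it is at most $CY^*(t)$ plus a multiple of the mesh, by \eqref{key2}. In the limit,
\[
D(t)+\frac{t_1^2}4\sum_{e\in\mathcal Z}(W_e(t)-W_e^\circ)\le CY^*(t)\norm{W(t)-W^\circ}_1 .
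\]
The right side is monotone in $t$, so $Y^*(t)\le C'Y^*(t)\norm{W(t)-W^\circ}_1$. Continuity at $t_1$ forces $Y^*(t)=0$ for $t$ close to $t_1$. By \eqref{key2}, this contradicts the minimality of $t_1$.

Hence $t_1=0$. By uniqueness of the greedy path, for every rational $\tau$ and almost every $z$,
\[
D(\tau)=0,\qquad W(\tau)=W^\gr_z(\tau\omega(z)).
\]

\medskip\noindent\emph{Step 5: no mass is lost.}
Let $\bar m(\tau)=\lim|S(\tau)|/n$, $\bar F(\tau)=\lim F(\vt(\tau))$ and $\mathcal V(\tau)=\int V_z(W_z^\gr(\tau\omega))\,dz$. Step 4 gives $\bar m\ge m^\gr$ and $\bar F\ge\mathcal V$. Sum \eqref{descent} over fine partitions of $[\tau,\infty]$, sum by parts, and use $\bar m\ge m^\gr$. This yields
\[
\bar F(\tau)+\tfrac12\tau^2\bar m(\tau)+\int_\tau^\infty\tau'm^\gr(\tau')\,d\tau'\le R(0).
\]
Integrating \eqref{balance} over $z$ at $t=\tau\omega(z)$ gives the same relation, with equality, for $\mathcal V$ and $m^\gr$ in place of $\bar F$ and $\bar m$. Therefore $\bar F=\mathcal V$ and $\bar m=m^\gr$.

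The vague limit of $n^{-1}\sum_{S_e(\tau)}b_p\delta_{z_j}$ dominates $\omega^2W_e\,dz$, and these densities already have total mass $\bar m(\tau)$. So there is no singular part, no mass leaves $\Omega$, and kernels with $b_p<1$ contribute $o(n)$ features. This proves (i) and (ii) at rational thresholds. For rationals $\tau_-<\tau^\gr(m)<\tau_+$, we eventually have $S(\tau_+)\subseteq S_M\subseteq S(\tau_-)$. Letting $\tau_\pm\to\tau^\gr(m)$, with dominated convergence from \eqref{level}, proves (i) and (ii) in general.

For (iii), apply Step 1 to the $M$-th iterate. By (i), its $W$ equals $W^\gr_{[m]}$. By (ii) and \eqref{D}, $D=0$ almost everywhere, and neither the loss nor the penalty has a singular part or loses mass. From $D=0$ we get $U=u$ and $[L(\widehat f,y)]=Q_z(u)$, where $u(z)=u_z(W^\gr_{[m]}(z))$. Thus $\widehat R(\widehat f)\to R(f^{[m]})$, and Lemma \ref{samp}(b) gives $R(\widehat f)\to R(f^{[m]})$.

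By Cauchy--Schwarz, the limit measures that define $U$ are also absolutely continuous. So, for each rational vector $u^\circ$, the limit measure behind $B(u^\circ)$ is absolutely continuous, with density at most $C\norm{u(z)-u^\circ}_2^2$. By \eqref{loss} and Lemma \ref{samp}(b),
\[
\limsup\int_\Xc\chi(|x|)\,\Psi(\widehat f-\hat u^\circ)\,dx\le C\int_\Omega\chi\,\norm{u(z)-u^\circ}_2^2\,dz .
\]
The function $u$ is continuous. Cover any compact subset of $\Omega$ by small cubes, and choose $u^\circ$ close to $u$ on each. This gives $\widehat f\to f^{[m]}$ in measure. \qed

\paragraph{Proof of Theorem \ref{best}:}
Since $u_e^2/(2W_e)+t^2W_e/2\ge t|u_e|$,
\[
V_z(W)+\tfrac12t^2\norm{W}_1\ge\min_u\{Q_z(u)+t\norm{u}_1\},
\]
with equality exactly when $W=W_z^\opt(t)$. Put $\tau=\tau^\opt(m)$ and integrate at $t=\tau\omega(z)$. It follows that $W^\opt_{[m]}$ is, up to null sets, the unique minimizer of $\int V_z(W(z))\,dz$ subject to $\int\omega^2\norm{W}_1\le m$.

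\emph{Lower bound.} Apply Step 1 above to near-minimizers of $F$ with at most $M$ nonzero coefficients. Their $W$ satisfies the constraint. So \eqref{D} gives $\liminf F\ge\int E\ge\Phi^\opt(m)$.

\emph{Upper bound.} Let $h^*$ have parity components $u_z^\opt(\tau\omega(z))$. Then $\norm{h^*}_\omega=\tau m$ and $\Phi^\opt(m)=R(h^*)+\frac12\tau^2m$. Let $h=\chi(|x|)h^*$, where $\chi\in C_c(\Omega)$ and $0\le\chi<1$, so that $\norm{h}_\omega<\tau m$. By convexity, the local risk of $h$ is at most $Q_z(0)$. Hence $R(h)\to R(h^*)$ as $\chi\uparrow1$.

We sparsify $\vt^h$ by random sampling, as in Maurey's argument \cite{pisier}. Keep each $j$ independently with probability $|\vt_j^h|/\tau$, which is eventually below one, and give it the coefficient $\tau\sign\vt^h_j$. By Lemma \ref{feat}(c) and Chebyshev's inequality, at most $M$ features are kept with probability tending to one. The penalty is then at most $\tau^2M/(2n)$. At every $x$, the predictor has mean $f_{\vt^h}(x)$ and variance at most
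\[
\frac{\tau\norm{\vt^h}_\infty}{n^2A}=O\Big(\frac{\sigma^{-d}}n\Big)\to0 .
\]
By smoothness of the loss, its empirical risk tends to $R(h)$ in probability. Letting $\chi\uparrow1$ proves the first assertion.

\emph{The condition.} If $W_z^\opt$ is nonincreasing, the optimality conditions show that it satisfies Definition \ref{Dgr}. It then equals $W_z^\gr$. Conversely, suppose that $\Phi^\gr=\Phi^\opt$. Uniqueness of the constrained minimizer and continuity in $z$ give $W^\gr_{[m]}=W^\opt_{[m]}$ for every $m$. At a point where this vector is nonzero, \eqref{level} gives $\tau^\gr(m)=\tau^\opt(m)$. So the paths agree at $t=\tau\omega(z)$ whenever $m^\gr(\tau)>0$. For all other $\tau$, both vanish by \eqref{level}. Hence $W_z^\opt=W_z^\gr$ is nonincreasing.

(a) For $d=1$, the values of the predictor at $\pm z$ are $u_0\pm u_1$, and $\norm{u}_1=\max_\pm|u_0\pm u_1|$. Let $\eta_\pm\in[-\infty,\infty]$ minimize the conditional risk at $\pm z$. The vector $u^\opt(t)$ minimizes $Q_z$ on the $\ell_1$ ball of radius $c(t)=\norm{u^\opt(t)}_1$, so its two values are $\eta_\pm$ clipped to $[-c(t),c(t)]$. Let $\alpha\le\alpha'$ be the numbers $|\eta_\pm|$. In an order that does not depend on $t$, $|u_0|$ and $|u_1|$ equal
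\[
\tfrac12\big(\min\{\alpha',c(t)\}\pm\min\{\alpha,c(t)\}\big).
\]
Both are nondecreasing in $c$, and $c$ is nonincreasing in $t$. So $W_z^\opt$ is nonincreasing.

For the quadratic loss, write $\boldsymbol\eta=(\eta_e(z))_e$ and $v_s=(s^e)_e$. The vectors $v_s$ are orthogonal with squared norm $2^d$, and
\begin{equation}\label{quad}
Q_z(u)=Q_z(\boldsymbol\eta)+\tfrac12(u-\boldsymbol\eta)^\top H_z(u-\boldsymbol\eta),\qquad H_z=\sum_sq(sz)v_sv_s^\top .
\end{equation}

(b) Here $H_z=2^dq(z)I$, so $W^\opt_{z,e}(t)=\big(|\eta_e|/t-1/(2^dq(z))\big)_+$. This is nonincreasing.

(c) Fix $z\in\Omega$. Choose a continuous positive density with $q(sz)=c$ for $s\ne\mathbf 1$ and $q(z)=c/(1+2^d)$, for some $c>0$. Then $H_z^{-1}=(I+\mathbf 1\mathbf 1^\top)/(2^dc)$. Let $y=\eta(x)$, where $\eta:\Xc\to[-1,1]$ is continuous and, for a small $\epsilon>0$,
\[
\eta_0(z)=(2^d-3)\epsilon,\qquad\eta_e(z)=2(2^d-1)\epsilon\quad(e\ne0).
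\]
Let $\varsigma_0=-1$ and $\varsigma_e=1$ for $e\ne0$, and put $\tilde t=t/(2^dc)$. The vector $u=\boldsymbol\eta-tH_z^{-1}\varsigma$ has entries
\[
u_0=(2^d-3)(\epsilon-\tilde t),\qquad u_e=(2^d-1)(2\epsilon-\tilde t)\quad(e\ne0).
\]
For $d\ge2$ and $\epsilon<\tilde t<2\epsilon$, its sign vector is $\varsigma$, so $u=u_z^\opt(t)$. On this interval, $W^\opt_{z,0}(t)$ is a positive multiple of $1-\epsilon/\tilde t$, which is strictly increasing. The condition fails, so $\Phi^\gr(m)>\Phi^\opt(m)$ for some $m$. By continuity, this holds on an interval. \qed

\paragraph{Proof of Corollary \ref{rate}:}
The eigenvalues of $H_z$ are bounded above and below, uniformly in $z$. Along the greedy path, \eqref{quad} gives $\boldsymbol\eta-u=H_z^{-1}\rho$, so $\norm{u-\boldsymbol\eta}_\infty\le Ct$. Thus $tW_e(t)\ge|u_e|\ge|\eta_e|-Ct$. If $W_e(t)>0$, there is $t'\ge t$ with $W_e(t')=W_e(t)$ and $|\rho_e(W(t'))|=t'$. Then
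\[
tW_e(t)=\frac t{t'}\,|u_e(W(t'))|\le|\eta_e|+Ct .
\]
Hence $W_e(t)=|\eta_e|/t+O(1)$ uniformly. This gives $m^\gr(\tau)=\norm{\eta}_\omega/\tau+O(1)$, and so $m\,\tau^\gr(m)\to\norm{\eta}_\omega>0$. By \eqref{quad},
\[
R(f^{[m]})-R(\eta)=\frac12\int_\Omega\rho^\top H_z^{-1}\rho\,dz,\qquad\rho=\rho_z(W^\gr_{[m]}(z)).
\]
By \eqref{level}, this has exact order $\tau^\gr(m)^2$. Where $\eta_e\ne0$, we have $\rho_e/t=u_e/(tW_e)\to\sign\eta_e$ as $t\to0$. Dominated convergence gives the stated constant. \qed

\end{document}
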